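# A short convergence proof for the projected gradient method in quasiconvex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Bello Cruz, Lucambio Pérez and Melo. For a continuously differentiable quasiconvex multiobjective function and a closed convex feasible set in $\mathbb{R}^n$, the projected gradient method with Armijo search converges to a stationary point, provided that some feasible point is at least as good as every iterate in all objectives. The proof rests on two elementary inequalities and one monotone quantity. It needs no multipliers, no quasi-Fejér lemma, no continuity of the search direction and no previous theorem on accumulation points.

**Keywords:** Armijo search; Multiobjective optimization; Pareto stationarity; Projected gradient method; Quasiconvexity.

**Mathematics Subject Classification:** 90C29, 90C30.

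## 1 Introduction

A multiobjective problem asks for a feasible point at which several criteria cannot all be improved. One may look for such points by minimizing weighted sums of the criteria, but a sum of quasiconvex functions need not be quasiconvex. For quasiconvex problems it is therefore natural to use methods that decrease all the criteria at each step.

Fliege and Svaiter [1] introduced a steepest descent method of this kind. Graña Drummond and Iusem [2] studied its projected version and showed that accumulation points are stationary. Convergence of the whole sequence under the Armijo rule was obtained for convex objectives in [3], and for quasiconvex objectives by Bello Cruz, Lucambio Pérez and Melo [4, Theorem 1]. Both results assume that some feasible point is at least as good as all the iterates.

The proof in [4] has three parts. The subdifferential formula for a maximum provides multipliers for the direction subproblem. An estimate involving these multipliers gives quasi-Fejér convergence. Finally, stationarity of the limit is imported from [2, Theorem 1]. The extension in [5] to cone orders and inexact directions has the same structure.

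We prove the theorem of [4], under the same hypotheses, without these tools. The squared distance to a dominating point, plus a multiple of *any one* objective, is nonincreasing along the iterates. This forces convergence. The steps then tend to zero, and the last rejected Armijo trial shows that the directions do too. Stationarity follows by taking the limit in the optimality condition of the subproblem.

The ingredients have precedents. Bounding the growth of a squared distance by the decrease of the objective goes back to the scalar analyses [6, 7, 8], and a vector version is [4, Lemma 2]. Our monotone quantity is the Lyapunov form of such a bound. Lemma 1 below is the standard inequality for a proximal step; see [9, Lemma 4.1] and [10, Lemma 3.2] for multiobjective uses.

The closest argument we know is [9, Theorem 4.4], for convex composite objectives and a different line search. It also avoids multipliers, proves convergence before stationarity, and uses a convex counterpart of our Lemma 2. It relies, however, on a summability estimate, the quasi-Fejér lemma, a choice of subsequences according to the stepsizes and the violated component, and a cited continuity theorem for the solution of the subproblem. Our contribution is a proof of the quasiconvex theorem in which none of these steps is needed.

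Section 2 fixes the notation and Section 3 recalls the algorithm. The entire proof is in Section 4.

## 2 Basic definitions and preliminary material

Throughout, $C\subseteq\mathbb{R}^n$ is nonempty, closed and convex, and $f=(f_1,\dots,f_m):\mathbb{R}^n\to\mathbb{R}^m$ is continuously differentiable, with Jacobian $J_f$. The symbols $\preceq$ and $\prec$ denote the componentwise weak and strict inequalities. We write $\|\cdot\|$ for the Euclidean norm and for the induced matrix norm.

A point $x\in C$ is *weakly efficient* if no $y\in C$ satisfies $f(y)\prec f(x)$. It is *stationary* if no $y\in C$ satisfies $J_f(x)(y-x)\prec 0$. Fix $\beta>0$ and put

$$\psi(x,v):=\beta\max_{1\le i\le m}\langle\nabla f_i(x),v\rangle .$$

This function is jointly continuous, convex in $v$, and zero at $v=0$. Stationarity of $x\in C$ means that

$$\psi(x,y-x)\ge 0\qquad\text{for all } y\in C. \tag{1}$$

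We call $f$ *quasiconvex* if $f_i(x+t(z-x))\le\max\{f_i(x),f_i(z)\}$ for all $i$, all $x,z\in\mathbb{R}^n$ and all $t\in[0,1]$. If $f(z)\preceq f(x)$, this maximum is $f_i(x)$, and differentiation at $t=0$ gives $\langle\nabla f_i(x),z-x\rangle\le0$. Thus, for quasiconvex $f$,

$$f(z)\preceq f(x)\quad\Longrightarrow\quad\psi(x,z-x)\le 0. \tag{2}$$

A component $f_i$ is *pseudoconvex* if $f_i(y)<f_i(x)$ implies $\langle\nabla f_i(x),y-x\rangle<0$.

## 3 Projected gradient algorithm

Besides $\beta$, the method has a parameter $\sigma\in(0,1)$.

**Initialization:** Choose $x^0\in C$.

**Iterative step:** At $x^k$, find the direction

$$v^k:=\arg\min_{v\in C-x^k}\Big\{\tfrac12\|v\|^2+\psi(x^k,v)\Big\}. \tag{3}$$

Say that $t>0$ is *accepted* if

$$f(x^k+tv^k)\preceq f(x^k)+\sigma t\,J_f(x^k)v^k, \tag{4}$$

and *rejected* otherwise. Let $\gamma_k$ be the first accepted number among $1,\frac12,\frac14,\dots$, and put $x^{k+1}:=x^k+\gamma_kv^k$.

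The minimizer in (3) exists and is unique, since the function minimized is continuous and strongly convex. In [4] the method stops when $v^k=0$. In that case the rule above gives $\gamma_k=1$ and repeats $x^k$ forever, so our analysis also covers finite termination.

## 4 Convergence analysis

In the two lemmas, $x^k$ is any point of $C$ and $v^k$ is given by (3).

**Lemma 1.** *For every $y\in C$,*

$$\|v^k\|^2+\psi(x^k,v^k)\le\langle v^k,y-x^k\rangle+\psi(x^k,y-x^k). \tag{5}$$

*In particular, $\psi(x^k,v^k)\le-\|v^k\|^2$.*

*Proof.* Let $w=y-x^k$ and $t\in(0,1]$. Compare $v^k$ with the feasible vector $v^k+t(w-v^k)$ in (3). By convexity of $\psi(x^k,\cdot)$,

$$0\le t\langle v^k,w-v^k\rangle+\tfrac{t^2}{2}\|w-v^k\|^2+t\big(\psi(x^k,w)-\psi(x^k,v^k)\big).$$

Divide by $t$ and let $t\downarrow0$ to get (5). The last assertion is the case $y=x^k$. $\square$

**Lemma 2.** *If $t>0$ is rejected, there is a point $\xi$ with $\|\xi-x^k\|\le t\|v^k\|$ and*

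$$(1-\sigma)\|v^k\|<\beta\,\|J_f(\xi)-J_f(x^k)\|.$$

*Proof.* Some component $i$ violates (4), so $v^k\neq0$. The mean value theorem gives $\xi$ between $x^k$ and $x^k+tv^k$ with $\langle\nabla f_i(\xi),v^k\rangle>\sigma\langle\nabla f_i(x^k),v^k\rangle$. Hence, by Lemma 1,

$$\beta\langle\nabla f_i(\xi)-\nabla f_i(x^k),v^k\rangle>-(1-\sigma)\beta\langle\nabla f_i(x^k),v^k\rangle\ge(1-\sigma)\|v^k\|^2 .$$

The left side is at most $\beta\|J_f(\xi)-J_f(x^k)\|\,\|v^k\|$. $\square$

If $v^k\ne0$, Lemma 2 and the continuity of $J_f$ show that all small $t$ are accepted. Thus $\gamma_k\in(0,1]$ is well defined, and $x^{k+1}\in C$ by convexity. Moreover, (4) and Lemma 1 give

$$f_i(x^k)-f_i(x^{k+1})\ge-\frac{\sigma}{\beta}\,\gamma_k\,\psi(x^k,v^k)\ge0,\qquad i=1,\dots,m. \tag{6}$$

For the sequence $\{x^k\}$ produced by the algorithm, let

$$T:=\{z\in C:\ f(z)\preceq f(x^k)\ \text{for all } k\}.$$

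Since $C$ is closed, $f$ is continuous and each $\{f_i(x^k)\}$ is nonincreasing, $T$ contains every accumulation point of $\{x^k\}$.

**Theorem 1** ([4, Theorem 1])**.** *If $f$ is quasiconvex and $T\neq\emptyset$, then $\{x^k\}$ converges to a stationary point.*

*Proof.* *Convergence.* Let $z\in T$, so that $\psi(x^k,z-x^k)\le0$ by (2). Using in turn $\gamma_k\le1$, (5) with $y=z$, and (6), we get

$$\begin{aligned}
\|x^{k+1}-z\|^2-\|x^k-z\|^2&=\gamma_k^2\|v^k\|^2-2\gamma_k\langle v^k,z-x^k\rangle\\
&\le2\gamma_k\big(\|v^k\|^2-\langle v^k,z-x^k\rangle\big)\\
&\le-2\gamma_k\,\psi(x^k,v^k)\\
&\le\frac{2\beta}{\sigma}\big(f_1(x^k)-f_1(x^{k+1})\big).
\end{aligned}$$

In other words,

$$E_k(z):=\|x^k-z\|^2+\frac{2\beta}{\sigma}\big(f_1(x^k)-f_1(z)\big)$$

is nonincreasing in $k$. Also $E_k(z)\ge\|x^k-z\|^2$, because $z\in T$. Hence $\{x^k\}$ is bounded and has an accumulation point $\bar x$, which lies in $T$. The nonincreasing sequence $E_k(\bar x)$ has a subsequence tending to $0$, so $\|x^k-\bar x\|^2\le E_k(\bar x)\to0$.

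*Stationarity.* If $\gamma_k=1$, then $v^k=x^{k+1}-x^k$, and we put $\xi^k=x^k$. Otherwise $2\gamma_k$ was rejected, and we let $\xi^k$ be the point given by Lemma 2. In both cases $\|\xi^k-x^k\|\le2\|x^{k+1}-x^k\|$, so $\xi^k\to\bar x$, and

$$\|v^k\|\le\|x^{k+1}-x^k\|+\frac{\beta}{1-\sigma}\|J_f(\xi^k)-J_f(x^k)\|\longrightarrow0 .$$

Letting $k\to\infty$ in (5) gives $0\le\psi(\bar x,y-\bar x)$ for every $y\in C$, which is (1). $\square$

The pseudoconvex case follows as in [4].

**Corollary 1.** *If every $f_i$ is pseudoconvex and $T\ne\emptyset$, then $\{x^k\}$ converges to a weakly efficient point.*

*Proof.* A pseudoconvex function on $\mathbb{R}^n$ is quasiconvex [11, Chapter 9, Section 3, Theorem 5], so $\{x^k\}$ converges to a stationary point $\bar x$. If some $y\in C$ satisfied $f(y)\prec f(\bar x)$, pseudoconvexity would give $J_f(\bar x)(y-\bar x)\prec0$, contradicting stationarity. $\square$

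The hypothesis $T\neq\emptyset$ is also necessary for convergence. If $T$ is empty, there is no accumulation point, and so $\|x^k\|\to\infty$.

Finally, any component may replace $f_1$ in $E_k$. Under the hypotheses of Theorem 1, the proof therefore also gives the stability estimate

$$\|x^k-\bar x\|^2\le\|x^\ell-\bar x\|^2+\frac{2\beta}{\sigma}\min_{1\le i\le m}\big(f_i(x^\ell)-f_i(\bar x)\big)\qquad\text{for all } k\ge\ell .$$

## References

[1] J. Fliege, B.F. Svaiter, Steepest descent methods for multicriteria optimization, Mathematical Methods of Operations Research 51 (2000) 479-494.

[2] L.M. Graña Drummond, A.N. Iusem, A projected gradient method for vector optimization problems, Computational Optimization and Applications 28 (2004) 5-30.

[3] E.H. Fukuda, L.M. Graña Drummond, On the convergence of the projected gradient method for vector optimization, Optimization 60 (2011) 1009-1021.

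[4] J.Y. Bello Cruz, L.R. Lucambio Pérez, J.G. Melo, Convergence of the projected gradient method for quasiconvex multiobjective optimization, Nonlinear Analysis 74 (2011) 5268-5273.

[5] J.Y. Bello Cruz, G.C. Bento, G. Bouza Allende, R.F.B. Costa, The inexact projected gradient method for quasiconvex vector optimization problems, arXiv:1212.1048.

[6] R. Burachik, L.M. Graña Drummond, A.N. Iusem, B.F. Svaiter, Full convergence of the steepest descent method with inexact line searches, Optimization 32 (1995) 137-146.

[7] K.C. Kiwiel, K. Murty, Convergence of the steepest descent method for minimizing quasiconvex functions, Journal of Optimization Theory and Applications 89 (1996) 221-226.

[8] A.N. Iusem, On the convergence properties of the projected gradient method for convex optimization, Computational and Applied Mathematics 22 (2003) 37-52.

[9] Y. Bello-Cruz, J.G. Melo, L.F. Prudente, R.V.G. Serra, A proximal gradient method with an explicit line search for multiobjective optimization, arXiv:2404.10993.

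[10] Y. Miyazaki, M. Ito, S. Yagishita, A proximal gradient method with adaptive backtracking for weakly smooth multiobjective optimization, arXiv:2608.02201.

[11] O.L. Mangasarian, Nonlinear Programming, McGraw-Hill, New York (1969).
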